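# A Note on Approximate Efficiency Prices in the Location of Indivisible Plants

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that $n$ indivisible plants are to occupy $n$ locations, one to each, and that they trade $m$ intermediate commodities. Plant $k$ earns a gross revenue $c_{ki}$ at location $i$. Its net output of commodity $h$ is $z_{kh}$ tons, inputs being negative. Carrying a ton from $i$ to $j$ costs $b_{ij}$. How nearly can rents and commodity prices sustain the best assignment?

We take $b$ to be a metric, except that distinct locations may be at distance zero. Throughout,

$$(1)\qquad \sum_k z_{kh}=0,\qquad \sum_h|z_{kh}|\le1,\qquad 0\le b_{ij}\le1,\qquad 0\le c_{ki}\le2 .$$

The inequalities fix the units. They say that the individual plant and the extent of the region stay bounded as $n$ grows. We call $Z=(z_{kh})$ the *technology*, $b$ the *geography*, and the pair an *economy*.

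For a vector $\nu$ of net supplies at the locations put

$$(2)\qquad \|\nu\|=\max\{\nu\cdot f:\ |f_i-f_j|\le b_{ij},\ |f_i|\le1\}.$$

If $\sum_i\nu_i=0$, this is the least cost of shipping the surpluses to the deficits, by duality for the transportation problem. For an $n\times n$ matrix $x$ write

$$\nu_h(x)_i=\sum_k z_{kh}x_{ki},\qquad T(x)=\sum_h\|\nu_h(x)\|,\qquad R(x)=c\cdot x-T(x).$$

We identify an assignment $\pi$ with its permutation matrix.

**Problem 1.** Maximize $R(\pi)$ over all assignments $\pi$.

For $Z=0$ this is the linear assignment problem, which always has efficiency rents. If each commodity has one seller and one buyer, it is the quadratic assignment problem. [Beckmann and Koopmans] found that efficiency prices then need not exist; see also [Koopmans and Beckmann]. [Starrett] extended this to a general impossibility theorem for homogeneous space. Prices can exist for particular revenues [Heffley], or when a continuum of agents shares finitely many locations [Ellickson and Zame].

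The usual remedy for indivisibility is to let the number of agents grow. The Shapley–Folkman argument [Starr] requires many more agents than markets. Here, however, land and every commodity are priced at every location, so that $n$ plants face $n(m+1)$ markets. Bounds on the excess demand in each market, such as those of [Nguyen and Vohra], meet the same difficulty.

This note determines when large numbers do help. For locations spread over a fixed compact region, the subsidy per plant needed to sustain the optimum vanishes uniformly in the revenues if and only if an index of market concentration tends to zero. We find the best bound in terms of that index in the plane. We also find, within absolute constants, the worst subsidy for $m$ commodities on every configuration of locations in the plane or on a planar road network.

**2.** A *price system* consists of rents $\ell_i$ and commodity prices $q_{hi}$ with $q_{hj}-q_{hi}\le b_{ij}$. The income of plant $k$ at location $i$, and its best income, are

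$$I_{ki}=c_{ki}-\ell_i+\sum_h z_{kh}q_{hi},\qquad p_k=\max_i I_{ki}.$$

For every doubly stochastic matrix $x$,

$$(3)\qquad \sum_{k,i}x_{ki}(p_k-I_{ki})+\Big[T(x)+\sum_h\nu_h(x)\cdot q_h\Big]=\sum_kp_k+\sum_i\ell_i-R(x).$$

Both terms on the left are non-negative. For an assignment, the first is what the plants must be paid to stay where they are, and the second is the loss of the carriers. We call their sum the *subsidy*. In the quadratic assignment problem, a zero subsidy is exactly what conditions (5) and (6) of [Beckmann and Koopmans] require.

**Problem 2.** Maximize $R(x)$ over all doubly stochastic $x$.

**Lemma 1.** *The least subsidy over all assignments and price systems is*

$$g(c)=\max_xR(x)-\max_\pi R(\pi).$$

*It is attained at every solution of Problem 1. At the minimizing prices, $I_{ki}=p_k$ whenever a solution of Problem 2 has $x_{ki}>0$.*

*Proof.* By (2), $R(x)=\min_q[c\cdot x+\sum_h\nu_h(x)\cdot q_h]$. Interchange this minimum with the maximum over $x$, and apply duality for the linear assignment problem. This gives $\max_xR(x)=\min_{\ell,q}(\sum p_k+\sum\ell_i)$. The assertions now follow from (3). ∎

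This identification of side payments with a duality gap is standard; see [Gribik, Hogan and Pope]. Since the linear problem has efficiency rents for all revenues, we put the same demand on an economy and study

$$G=G(Z,b)=\max_{0\le c\le2}g(c).$$

**3.** Let $z_h=(z_{kh})_k$, and write $|\cdot|_1$ and $|\cdot|_2$ for the usual norms, taken entrywise on matrices. Define

$$\theta=\frac1n\sum_h|z_h|_2,\qquad \bar b=\frac1{n^2}\sum_{i,j}b_{ij}.$$

Both lie in $[0,1]$. The ratio $|z_h|_2/|z_h|_1$ is the square root of the Herfindahl index of the traders in commodity $h$. Thus $\theta$ is concentration weighted by tonnage, per plant. It is small when most of the tonnage is traded in markets with no dominant buyer or seller.

**Theorem 1.** *Consider a sequence of economies satisfying (1), with $n\to\infty$ and any numbers of commodities. Suppose that all locations lie in one compact metric space, with $b$ its distance. Then*

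$$G/n\to0\quad\text{if and only if}\quad \bar b\,\theta\to0 .$$

**Theorem 2.** *If the locations are points of the Euclidean plane and $\theta>0$, then*

$$G\le C\,n\,\theta^{2/3}\log^{1/3}(e/\theta)$$

*with an absolute constant $C$. There is a sequence of plane economies with $\theta\to0$ for which the reverse inequality holds with a positive absolute constant.*

The third theorem treats one geography at a time. Let $b(i,S)$ be the distance from $i$ to a set $S$ of locations, and put

$$\Phi_m=\min_{S\ne\emptyset}\Big[m(|S|-1)+\sum_ib(i,S)\Big].$$

This is the least cost of a system of market towns, when each town after the first costs $m$ and each location sends one ton to its nearest town.

Call a geography *$\beta$-padded*, where $0<\beta\le1$, if the following holds for each $\Delta>0$. There is a random partition of the locations into cells of diameter at most $\Delta$ such that each closed ball of radius $\beta\Delta$ lies in a single cell with probability at least $1/2$. Randomly shifted square grids give $\beta=1/12$ in the Euclidean plane. Shortest-path distances in a planar network admit an absolute constant $\beta$ [Klein, Plotkin and Rao]. Every geography admits $\beta$ of order $1/\log n$ [Bartal].

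**Theorem 3.** *On any geography, every technology with at most $m$ commodities has $G\le225\,\Phi_m$. On a $\beta$-padded geography, some such technology has $G\ge\beta\,\Phi_m/576$.*

These statements have the following economic meaning. Unless the locations collapse towards a point, prices work in the limit for all revenues exactly when $\theta\to0$. In the quadratic assignment problem with flows $a_{kl}$ one has $\theta=\sqrt2\sum a_{kl}/n$. So *every* pattern of flows with non-vanishing tonnage per plant needs a subsidy of order $n$ for some revenues. This includes trade in isolated pairs, where uniform revenues would need only the cost of shipping between neighbours.

On the other hand, $\theta\le\sqrt{m/n}$ by the Cauchy–Schwarz inequality. The subsidy per plant therefore vanishes whenever $m=o(n)$, although plants remain indivisible and no two share a location. On a square grid of diameter one, the best $t\le n/2$ towns give $\sum_i b(i,S)$ of order $n/\sqrt t$. The worst subsidy per plant there has the exact order $(m/n)^{1/3}$ for $1\le m\le n$.

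Compactness cannot simply be dropped from Theorem 1. If all distances between distinct locations equal one, Theorem 3 gives $G$ of order $n$ with a single commodity.

**4.** We need two ways of passing from a doubly stochastic matrix $x$ to an assignment. A *matching* is a set of pairs $(k,i)$, called edges, no two of which share a plant or a location. By Birkhoff's theorem, $x$ can be approximated arbitrarily well by the average $x'$ of a list of assignments in the support of $x$, the length of the list being a power of two.

Both constructions halve this list repeatedly. At a stage with $L$ matchings, we pair them off and replace each pair $M,M'$ by one matching. The symmetric difference of $M$ and $M'$ consists of disjoint paths and cycles whose edges alternate between the two.

Pairwise merging of this kind is due to [Arora, Frieze and Kaplan]. Lemma 3 is a second-moment variant of their rounding and of that of [Chekuri, Vondrák and Zenklusen]. [Grandoni, Ravi, Singh and Zenklusen] control $K$ linear functions by using a splitting theorem in each merger, with a loss quadratic in $K$. In Lemma 2 one splitting serves all the mergers of a stage. The errors then form a geometric series, as in [Lovász, Spencer and Vesztergombi], and the loss is linear.

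**Lemma 2.** *Let $x$ be doubly stochastic, and let $v_{ki}$ be vectors of norm at most one in a normed space of dimension $K\ge1$. There is an assignment $\pi$, with at most $12K$ edges outside the support of $x$, such that $\sum_{k,i}(\pi_{ki}-x_{ki})v_{ki}$ has norm at most $25K$.*

*Proof.* Choose $x'$ with $|x-x'|_1\le1$. For an edge $e$ let $\tilde v_e=(v_e,1)$, normed by the larger of the norms of its two parts. Write $\tilde v(M)=\sum_{e\in M}\tilde v_e$.

Consider a stage with $L$ matchings. List the edges of each alternating path or cycle in order. String all these lists together, for all the pairs, giving each entry a unit interval. On the interval of $e$ put $w_e=\tilde v_e$ if $e$ comes from the first matching of its pair, and $w_e=-\tilde v_e$ otherwise.

The theorem of [Hobby and Rice] states that, for an integrable function $w$ from an interval to $\mathbb R^{K+1}$, there is a function $\chi$ with values $\pm1$ and at most $K+1$ sign changes such that $\int\chi w=0$. Let $\chi_e$ be the initial value of $\chi$ on the interval of $e$. Then $\sum\chi_ew_e$ has norm at most $2(K+1)$.

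For each pair let $M^*$ consist of the common edges, the edges of $M\setminus M'$ with $\chi_e=1$, and the edges of $M'\setminus M$ with $\chi_e=-1$. Then

$$\sum_{\text{pairs}}\big[2\tilde v(M^*)-\tilde v(M)-\tilde v(M')\big]=\sum_e\chi_ew_e .$$

Two edges of $M^*$ can meet only at a sign change, or at the closing point of a cycle that contains one. Deleting at most $2(K+1)$ edges in all therefore makes every $M^*$ a matching. The average of $\tilde v$ over the list has changed by at most $6(K+1)/L$.

Summing over $L=2,4,8,\dots$ gives a total change of at most $6(K+1)$. The last coordinate shows that the final matching lacks at most $6(K+1)\le12K$ edges. Complete it arbitrarily. The error is at most $12(K+1)+1\le25K$. ∎

This is a Shapley–Folkman theorem in which the $2n$ assignment constraints do not count towards the dimension.

**Lemma 3.** *Let $x$ be doubly stochastic and $s\ge1$. There are a random assignment $\pi$ and a random matrix $\xi$ with $E\xi=0$ such that*

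$$E|\pi-x-\xi|_1\le7n/s,\qquad E|a\cdot\xi|^2\le12s\sum_k\max_i|a_{ki}|^2$$

*for every complex matrix $a$.*

*Proof.* Choose $x'$ with $|x-x'|_1\le n/s$. At the stage with $L$ matchings put $t=\lceil s\sqrt L\rceil$. In each alternating path or cycle, delete the edges numbered $t,2t,\dots$ from the matchings that contain them. A pair loses at most $2n/t$ edges, so the average loses mass at most $n/(s\sqrt L)$. Each remaining component has at most $2t\le4s\sqrt L$ edges.

Keep the common edges of each pair. In each component keep either the edges of $M$ or those of $M'$, according to an independent fair coin. The result is a matching. The change $\xi_L$ that the coins make in the average has conditional mean zero. The Cauchy–Schwarz inequality within each component gives

$$E|a\cdot\xi_L|^2\le L^{-2}\cdot4s\sqrt L\cdot L\sum_k\max_i|a_{ki}|^2 .$$

Put $\xi=\sum_L\xi_L$. The increments are orthogonal and $\sum_LL^{-1/2}<3$, which proves the second inequality.

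The final matching is $x'+\xi$ less a non-negative matrix of mass at most $3n/s$. Completing it therefore adds at most $3n/s$ edges in expectation. The three errors total at most $7n/s$. ∎

**5.** We now prove the upper bounds. Fix $c$, and let $x$ solve Problem 2. For any matrix $y$, (1) gives

$$(4)\qquad \sum_h\|\nu_h(y)\|\le\sum_h|\nu_h(y)|_1\le|y|_1 .$$

*The upper bound in Theorem 3.* Let $S$ be a non-empty set of locations, and let $\phi(i)$ be a member of $S$ nearest to $i$. If $|S|=1$, Birkhoff's theorem supplies an assignment $\pi$ in the support of $x$ with $c\cdot\pi\ge c\cdot x$. Routing all shipments through the one town gives

$$(5)\qquad g(c)\le T(\pi)\le\sum_ib(i,S).$$

If $|S|\ge2$, let $v_{ki}$ have one coordinate equal to $c_{ki}$, and a further coordinate for each commodity $h$ and town $j\in S$. The latter equals $z_{kh}$ if $j=\phi(i)$ and zero otherwise. Then $|v_{ki}|_1\le3$, and the dimension is $K=m|S|+1\le3m(|S|-1)$.

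Lemma 2 gives an assignment $\pi$ whose revenue and whose net supplies, aggregated by town, differ from those of $x$ by at most $75K$ in total. For either $x$ or $\pi$, moving all supplies and demands to their towns costs at most $\sum_ib(i,S)$. Hence

$$(6)\qquad R(x)-R(\pi)\le75K+2\sum_ib(i,S).$$

For the best $S$, (5) or (6) gives $g(c)\le225\,\Phi_m$. ∎

By Lemmas 1 and 2, all but at most $36\,\Phi_m$ plants in this assignment maximize their income exactly and receive no subsidy.

The argument also allows a choice of technique. Let each plant have, at each location, a finite non-empty list of pairs of a revenue and a net output vector, subject to the inequalities in (1). Suppose that any commodity can be imported or exported anywhere for a freight of one per ton, at outside prices already counted in the revenues. Then (2) is the cost of clearing any $\nu$, and Lemma 1 holds with $|q_{hi}|\le1$. Techniques become parallel edges, which the proof of Lemma 2 permits. Inequality (6), now used for every $S$, bounds the subsidy by $75\,\Phi_m+150\,m$.

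*Sufficiency in Theorem 1.* By Lemma 3 and (4),

$$(7)\qquad g(c)\le\frac{21n}s+\sum_hE\|\nu_h(\xi)\|,\qquad \sum_hE|\nu_h(\xi)|_1\le E|\xi|_1\le9n .$$

By compactness, the locations can be divided into at most $N(\eta)$ cells $Q$ of diameter at most $\eta$, where $N(\eta)$ does not depend on the economy. Moving each cell to one of its points shows that

$$(8)\qquad \|\nu\|\le\sum_Q|\nu(Q)|+\eta|\nu|_1 .$$

Lemma 3 gives $E|\nu_h(\xi)(Q)|\le\sqrt{12s}\,|z_h|_2$. Therefore

$$G/n\le21/s+9\eta+N(\eta)\sqrt{12s}\;\theta .$$

Since $s$ and $\eta$ are arbitrary, $G/n$ is uniformly small when $\theta$ is small. Also $G/n\le\bar b$, by (5) with the best single town. If $\bar b\theta\to0$, then $\min(\bar b,\theta)\to0$, and so $G/n\to0$. ∎

In the plane we replace (8) by the Fourier estimate that [Bobkov and Ledoux] used for random matchings. Let $u_j$ be the position of location $j$, and put $\hat\nu(w)=\sum_j\nu_je^{\mathrm i\,w\cdot u_j}$.

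**Lemma 4.** *Let the locations lie in the Euclidean plane. If $\nu$ is random and $E|\hat\nu(w)|^2\le V$ for all $w\in\mathbb Z^2$, then for every $J\ge1$*

$$E\|\nu\|\le C\sqrt{V\log(eJ)}+2E|\nu|_1/J .$$

*Proof.* The locations lie in a unit square. Any $f$ admitted in (2) extends to a 1-Lipschitz function on the plane, bounded by one and vanishing outside a square of side three. Make it $2\pi$-periodic. By Parseval's identity its Fourier coefficients $f_w$ satisfy $\sum_w(1+|w|^2)|f_w|^2\le2$.

Convolution with a Gaussian of covariance $J^{-2}I$ changes $f$ by at most $2/J$, and multiplies $f_w$ by $e^{-|w|^2/2J^2}$. By the Cauchy–Schwarz inequality,

$$\|\nu\|\le\Big(2\sum_w\frac{e^{-|w|^2/J^2}}{1+|w|^2}\,|\hat\nu(w)|^2\Big)^{1/2}+\frac{2|\nu|_1}J .$$

The weights in this sum total $O(\log(eJ))$. Take expectations. ∎

*The upper bound in Theorem 2.* By Lemma 3, we may apply Lemma 4 to $\nu_h(\xi)$ with $V=12s|z_h|_2^2$. With $J=s$, (7) becomes

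$$G/n\le39/s+C\theta\sqrt{s\log(es)} .$$

Choose $s=(\theta^2\log(e/\theta))^{-1/3}$, which lies between $1$ and $1/\theta$. Both terms are then $O(1/s)$. ∎

**6.** The lower bounds rest on the fact that competition for land can force many plants to move together.

A *chain* consists of $2s$ distinct locations $i_1,\dots,i_{2s}$, numbered cyclically, and $2s$ plants. Its $t$-th plant earns 2 at $i_t$ or $i_{t+1}$ and 0 elsewhere. The net output vector of that plant is $(-1)^{t+1}w$, where $w\in\mathbb R^m$ and $|w|_1\le1$.

In a given assignment, call a plant of a chain a *stray* if it earns 0, and call a chain *intact* if it has no strays. If the $t$-th plant of an intact chain occupies $i_{t+1}$, the next must occupy $i_{t+2}$, and so on. An intact chain therefore has all its plants of type $w$ at the odd locations and all those of type $-w$ at the even ones, or the reverse.

Take several chains on disjoint sets of locations, and add plants with zero revenue and output to bring the number up to $n$. Dividing each plant of a chain equally between its two locations yields full revenue and no transportation. If $D(\pi)$ is the number of strays, it follows that

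$$(9)\qquad G\ge\min_\pi\,[\,2D(\pi)+T(\pi)\,].$$

*The lower bound in Theorem 2.* Let $u_p,u'_p$, for $1\le p\le P$, be independent uniform points in a square of diameter one. Put $\lambda_p=\delta_{u_p}-\delta_{u'_p}$, where $\delta_u$ is the unit mass at $u$. The theorem of [Ajtai, Komlós and Tusnády] gives $E\|\sum_p\lambda_p\|\ge c_0\sqrt{P\log P}$ with an absolute $c_0>0$. Interchanging $u_p$ and $u'_p$ preserves the distribution. We can therefore fix the points so that

$$E_h\Big\|\sum_ph_p\lambda_p\Big\|\ge c_0\sqrt{P\log P},$$

where $h$ is uniform on $\{-1,1\}^P$.

Put $s=\lceil\sqrt{P/\log P}\,\rceil$ locations at each point, so that $n=2Ps$. Introduce one commodity for each $h\in\{-1,1\}^P$. Chain $p$ has its odd locations at $u_p$, its even locations at $u'_p$, and the vector $w=(2^{-P}h_p)_h$. Then $\theta=n^{-1/2}$.

For an assignment $\pi$, let $\Lambda_p$ be the sum of the unit masses at the plants of chain $p$, taken with the signs $(-1)^{t+1}$. Then $T(\pi)=E_h\|\sum_ph_p\Lambda_p\|$, and $\Lambda_p=\pm s\lambda_p$ for an intact chain. By Jensen's inequality, omitting the other chains cannot increase this expectation. At most $D=D(\pi)$ chains are omitted. Applying Lemma 4 to their $\lambda_p$, with $V=4D$ and $J=P$, gives

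$$T(\pi)\ge sE_h\Big\|\sum_{p\text{ intact}}h_p\lambda_p\Big\|\ge s\big(c_0\sqrt{P\log P}-C\sqrt{D\log P}-4\big).$$

For large $P$, therefore, either $D$ or $T(\pi)$ is at least a constant multiple of $P$. By (9), so is $G$. Finally, $n$ is of order $P^{3/2}/\sqrt{\log P}$, so $n\theta^{2/3}\log^{1/3}(e/\theta)$ is of order $P$. ∎

*The lower bound in Theorem 3.* Balls are closed and centred at locations. Let $o$ be the centre of a ball of least radius containing more than $n/2$ locations. Define $\rho_i$ and $r_i$ by

$$\sum_j(\rho_i-b_{ij})_+=m,\qquad r_i=\min(\rho_i,b_{io}).$$

The triangle inequality gives $|\rho_i-\rho_j|\le b_{ij}$, and hence $|r_i-r_j|\le b_{ij}$. The radii $\rho_i$ are those of [Mettu and Plaxton], and the next estimate adapts one of [Bădoiu, Czumaj, Indyk and Sohler].

Go through the locations with $r_i=\rho_i$ in order of increasing $\rho_i$. Select one if its ball of radius $\rho_i$ misses the balls already selected. Let $S$ consist of $o$ and the selected locations. Then $b(i,S)\le2r_i$ for every $i$. In a selected ball, $\sum_jr_j\ge\sum_j(\rho_i-b_{ij})=m$. These balls are disjoint, so

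$$(10)\qquad \Phi_m\le3\sum_ir_i .$$

We next form well-separated districts. For each integer $l$ let $A_l=\{i:2^l\le r_i<2^{l+1}\}$. Retain the even $l$ or the odd $l$, whichever carry at least half of $\sum r_i$. For each retained $l$, choose a partition into cells of diameter at most $2^{l-2}$ in which at least half the members of $A_l$ have their ball of radius $\beta2^{l-2}$ inside their cell. These members, grouped by cell, form the *districts* $V_p$. For a district arising from $A_l$ put

$$t_p=\beta2^{l-3},\qquad f_p(i)=\big(t_p-b(i,V_p)\big)_+,\qquad U_p=\{i:f_p(i)>0\}.$$

We have $\sum_pt_p|V_p|\ge(\beta/64)\sum_ir_i$, and three further properties.

(a) *Distinct districts are at distance at least $t_p+t_{p'}$.* For equal $l$ this follows from the choice of partition. For $l'\le l-2$, the values of $r$ differ by more than $2^{l-1}$, so the distance exceeds $2^{l-1}$. Consequently $f_p(i)+f_{p'}(j)\le b_{ij}$ for $i\in U_p$ and $j\in U_{p'}$. Thus the $U_p$ are disjoint, and every sum of distinct $f_p$ with signs $\pm1$ is admitted in (2).

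(b) *We have $t_p\le1/8$ and $t_p|V_p|\le m/6$.* The first holds because $r_i\le1$. For the second, the definition of $\rho_i$ at any $i\in V_p$ gives $m\ge(2^l-2^{l-2})|V_p|$.

(c) *We have $|U_p|\le n/2$.* For $i\in V_p$, the set $U_p$ lies within $\frac38b_{io}$ of $i$. If it had more than $n/2$ members, the ball defining $o$ would meet it and would have radius at most $\frac38b_{io}$. Then $b_{io}\le\frac34b_{io}$, although $b_{io}\ge r_i>0$.

Start with each district in a class by itself. Merge two classes whenever their sets $U_p$ together contain at most $n/2$ locations. At most three classes remain, and by (c) each covers at most $n/2$ locations. Keep only the class with the largest $\sum t_p|V_p|$. By (10), this sum is at least $\beta\Phi_m/576$.

At least $n/2$ locations lie outside the remaining $U_p$. Give each member of each remaining district a distinct partner among them. Divide $V_p$ as evenly as possible into $m$ parts, of sizes $s_{ph}$. For each non-empty part, form a chain with that part as its odd locations, the partners as its even locations, and $w$ the unit vector of commodity $h$. By (b), $t_ps_{ph}\le1$.

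Given $\pi$, test $\nu_h(\pi)$ against the sum of $\pm f_p$ over the intact chains of commodity $h$. With suitable signs, each intact chain contributes $t_ps_{ph}$. The plants of other chains contribute nothing unless they are strays, and each stray contributes at least $-1$. Thus

$$2D(\pi)+T(\pi)\ge D(\pi)+\sum_{\text{intact}}t_ps_{ph}\ge\sum_{p,h}t_ps_{ph}\ge\beta\Phi_m/576 .$$

The middle inequality holds because every chain that is not intact has a stray. Now apply (9). ∎

**7.** It remains to prove necessity in Theorem 1. Here the technology is given, and only the revenues are at our disposal. Fix $\varepsilon>0$ and suppose that $\bar b\theta\ge\varepsilon$, so that $\bar b\ge\varepsilon$ and $\theta\ge\varepsilon$. We show that $G\ge\delta n$ for large $n$. All constants in this section, including $\delta>0$ and the threshold for $n$, depend only on $\varepsilon$ and the compact space.

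Let $\pi,\pi'$ be independent uniformly random assignments, and put $x=(\pi+\pi')/2$ and $\bar T=ET(\pi)$. We shall see that $x$ saves a definite amount of transportation, and that no assignment nearly contained in its support does as well.

For doubly stochastic $y,y'$ write $d(y,y')=\frac12|y-y'|_1$. Moving the plants one at a time gives

$$(11)\qquad |T(y)-T(y')|\le d(y,y').$$

In particular $T(y)\le n$, since $T$ vanishes at the uniform matrix.

**Lemma 5.** *There is $\kappa>0$ such that $ET(x)\le\bar T-\kappa n$ for large $n$.*

*Proof.* Put $\Gamma(X,X')=\|X\|+\|X'\|-\|X+X'\|\ge0$. Then

$$\bar T-ET(x)=\tfrac12\sum_hE\,\Gamma\big(\nu_h(\pi),\nu_h(\pi')\big).$$

The commodities with $|z_h|_2\ge\frac\varepsilon2|z_h|_1$ have $\sum|z_h|_1\ge\varepsilon n/2$, because $\theta\ge\varepsilon$. Take a non-zero one and scale it so that $|z_h|_1=1$. It suffices to bound its $E\,\Gamma$ below by a positive constant. Some plant has $|z_{kh}|\ge|z_h|_2^2\ge a$, where $a=\varepsilon^2/4$.

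Let $\mu$ be the uniform distribution on the locations. At least a fraction $\varepsilon/2$ of all pairs of locations are at distance $\varepsilon/2$ or more. Hence there are cells $A,B$ of diameter at most $\varepsilon/16$, at distance at least $3\varepsilon/8$ from each other, each of $\mu$-measure at least $p=\varepsilon/(2N(\varepsilon/16)^2)$. Set

$$\gamma=ap\varepsilon^2/16,\qquad \eta=\gamma/72,\qquad \zeta=\min\{a,(\eta/N(\eta))^2\}.$$

Choose $A'\subset A$ and $B'\subset B$ of diameter at most $\eta$ and measure at least $p/N(\eta)$. Choose $u\in A'$ and $v\in B'$.

Call a plant *large* if $|z_{kh}|\ge\zeta$. There are at most $1/\zeta$ large plants. Let $z^+$ be their total sales and $z^-$ their total purchases, and put $z^0=z^+-z^-$. Then $z^++z^-\ge a$. We now describe two supply vectors $X,X'$ with $\Gamma(X,X')\ge\gamma$. In each, the large plants stand at $u$ or $v$ and the others are spread according to $\mu$.

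If $|z^0|\le a\varepsilon/8$, take

$$X=z^+\delta_u-z^-\delta_v-z^0\mu,\qquad X'=z^+\delta_v-z^-\delta_u-z^0\mu .$$

Then $\Gamma\ge\|X-X'\|-\|X+X'\|\ge3a\varepsilon/8-2|z^0|\ge a\varepsilon/8\ge\gamma$.

Otherwise take $X=z^0(\delta_u-\mu)$ and $X'=z^0(\delta_v-\mu)$. In shipping $\delta_u$ and $\delta_v$ separately to $\mu$, a mass $p$ goes from $u$ to $B$ and a mass $p$ from $v$ to $A$. Exchanging these destinations saves at least $p\varepsilon/2$. Hence $\Gamma\ge|z^0|p\varepsilon/2\ge\gamma$.

We claim that $\nu_h(\pi)$ comes close to $X$ with probability bounded below. For large $n$, every large plant falls in its prescribed set, $A'$ or $B'$, with joint probability at least $p_1=(p/(2N(\eta)))^{1/\zeta}$. Condition on such positions. The other plants are then permuted uniformly over the remaining locations. Their net supply $\nu$ has mean within $2/(\zeta n)$ of $-z^0\mu$ in the norm $|\cdot|_1$. By the formula for sampling without replacement, its total in any cell has variance at most the sum of their $z_{kh}^2$, which is at most $\zeta$. By (8),

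$$E\|\nu+z^0\mu\|\le N(\eta)\sqrt\zeta+2\eta+2/(\zeta n)\le4\eta$$

for large $n$. Markov's inequality now gives $\|\nu_h(\pi)-X\|\le9\eta$ with probability at least $p_1/2$.

The same holds independently for $\pi'$ and $X'$. When both events occur, $\Gamma(\nu_h(\pi),\nu_h(\pi'))\ge\gamma-36\eta=\gamma/2$. Thus $E\,\Gamma\ge p_1^2\gamma/8$. ∎

For an assignment $\sigma$, call plant $k$ a stray if $\sigma(k)$ is neither $\pi(k)$ nor $\pi'(k)$.

**Lemma 6.** *There is $\alpha\in(0,1)$ such that, for large $n$, some choice of $\pi,\pi'$ has the following properties: $T(x)+\kappa n/8\le n$, and every assignment $\sigma$ with at most $\alpha n$ strays satisfies $T(\sigma)\ge T(x)+\kappa n/8$.*

*Proof.* Put $\omega=\pi^{-1}\pi'$, which is uniform and independent of $\pi$, and write $\sigma=\pi\tau$. Label plant $k$ with 0 if $\tau(k)=k$, with 1 if $\tau(k)=\omega(k)\ne k$, and with $*$ otherwise. The plants labelled $*$ are the strays.

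Along a cycle of $\omega$, a 1 is never followed by a 0. A cycle without strays therefore has a constant label. Each run between strays consists of zeros followed by ones. So a labelling is determined by the set of strays, the first 1 of each run that has one, and one bit per cycle. If $\omega$ has $r$ cycles, there are at most $2^r(e/\alpha)^{2\alpha n}$ labellings with at most $\alpha n$ strays. For a uniform permutation, $E\,2^r=n+1$.

Given $\omega$, fix one permutation $\tau^*$ for each such labelling that occurs. Then $\pi\tau^*$ is uniform. By (11), a transposition changes $T$ by at most 2. Revealing the assignment one plant at a time and applying Azuma's inequality gives

$$\Pr\{T(\pi\tau^*)<\bar T-\kappa n/4\mid\omega\}\le e^{-\kappa^2n/128}.$$

Choose $0<\alpha\le\min(\kappa/8,1/2)$ with $2\alpha\log(e/\alpha)\le\kappa^2/256$. With probability tending to one, none of these events occurs. Any $\sigma$ with at most $\alpha n$ strays differs from the corresponding $\pi\tau^*$ only at its strays. By (11), all such $\sigma$ then satisfy $T(\sigma)\ge\bar T-3\kappa n/8$.

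By Lemma 5, Markov's inequality and $\bar T\le n$, we also have $T(x)\le\bar T-\kappa n/2$ with probability at least $\kappa/2$. For large $n$ both conclusions hold for some $\pi,\pi'$. ∎

*Necessity in Theorem 1.* Fix $\pi,\pi'$ and $x$ as in Lemma 6. By Lemma 1,

$$G\ge\max_{0\le c\le2}\ \min_\sigma\ \big[c\cdot(x-\sigma)+T(\sigma)-T(x)\big].$$

For doubly stochastic $y$, the maximum of $c\cdot(x-y)$ is $2d(x,y)$. The minimax theorem therefore supplies a random assignment $\sigma$ with

$$G\ge2d(x,E\sigma)+ET(\sigma)-T(x).$$

Convexity and (11) give $ET(\sigma)\ge T(x)-d(x,E\sigma)$, so $d(x,E\sigma)\le G$. The expected number of strays is the mass of $E\sigma$ outside the support of $x$, and is thus at most $G$. The probability of more than $\alpha n$ strays is at most $G/(\alpha n)$. By Lemma 6 and $T\ge0$,

$$G\ge ET(\sigma)-T(x)\ge\frac{\kappa n}8-n\cdot\frac G{\alpha n}.$$

Hence $G\ge\alpha\kappa n/16$. If $\bar b\theta$ does not tend to zero, this applies along a subsequence, and $G/n$ does not tend to zero. ∎
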